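```latex
\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\bS}{\mathbb S}
\newcommand{\ox}{\otimes}
\newcommand{\n}{{\otimes n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\newcommand{\pj}[1]{|#1\rangle\langle #1|}
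\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Decoding with the Petz map of the wrong channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Petz decoder when it is built from an incorrect model of the channel. The true channel is arbitrary, and the model has a positive definite Choi state. For Gaussian random codes we find two single-letter thresholds $I_-\le I_+$, given by a variational problem over analytic discs. Quantum information is decoded with exponentially small error at all rates below $I_-$. At rates between an explicit saturation rate of the model and the input entropy, we prove that the fidelity vanishes above $I_+$, and that both thresholds are exact for the averaged rotated Petz map. Between the thresholds its fidelity stays away from zero and one, and we compute its limit when averaged over any interval of rates. For classical-quantum channels with positive definite model states, we determine the mismatch capacity of the averaged decoder over all codes: it is the regularization of $I_-$. The method also gives a single-letter Stein exponent against finitely many positive definite i.i.d.\ alternatives.
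\end{abstract}

\section{Introduction}

The coherent information $I_c(\cN,\rho)$ is an achievable rate for sending quantum information through a channel $\cN$. Beigi, Datta and Leditzky~\cite{BDL16} showed that one explicit decoder attains it, namely the Petz recovery map of $\cN^\n$ for the code in use. To construct this decoder the receiver has to know $\cN$. A real receiver has only a model $\cM$ of the noise, and however accurate the model is, $\cM^\n$ and $\cN^\n$ become perfectly distinguishable unless $\cM=\cN$. Which rates survive when the Petz map of $\cM^\n$ is applied to the output of $\cN^\n$?

In classical information theory this is the problem of \emph{mismatched decoding}~\cite{MKLS94,CN95}. The classical Petz map is the likelihood decoder, and its analysis~\cite{SMG15} suggests an answer. Let $\nu_{RB}$ and $\omega_{RB}$ be the outputs of $\cN$ and $\cM$ on a purification of $\rho$, and put $\sigma=\one_R\ox\omega_B$. One expects the rate
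\begin{align}\label{eq:naive}
I=\tr\nu(\log\omega-\log\sigma)
 =I_c(\cN,\rho)-\big[D(\nu_{RB}\|\omega_{RB})-D(\nu_B\|\omega_B)\big]
\end{align}
to be achievable. Classically this follows from the law of large numbers for the log-likelihood ratio of the model. We will see that this law fails for quantum likelihood ratio tests, and we determine what replaces it.

\subsection{Main results}

We assume throughout that $\omega>0$, so that the model does not exclude any error. Besides the ordinary Petz map we consider its rotated versions and their standard average, the universal recovery map of~\cite{JRS18}. We call the latter the \emph{averaged} Petz map.

Our results are expressed through the function
\begin{align}\label{eq:hintro}
h(r)=\lim_{n\to\infty}\frac1n\tr\nu^\n\log\big(\omega^\n+e^{nr}\sigma^\n\big).
\end{align}
Theorem~\ref{thm:formula} evaluates this limit as a supremum over holomorphic matrix functions on the unit disc. The matrices act on a single copy, although the optimization is infinite-dimensional. The function $h$ is convex. Its slope is zero up to a rate $I_-\le I$, and one beyond a rate $I_+\ge I$. Both inequalities are strict whenever $\tr\nu[\log\omega,\log\sigma]\ne0$.

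\paragraph{Quantum information.} Theorem~\ref{thm:quantum} concerns Gaussian random codes of rate $0<r<H(\rho)$. For $r<I_-$, the errors of the ordinary and the averaged Petz map are exponentially small. For the converse statements we also require $r>r_0$, where $r_0$ is an explicit rate that depends only on $\cM$ and $\rho$ and can be negative. Then both fidelities are exponentially small for $r>I_+$. For $I_-<r<I_+$ the fidelity of the averaged map stays away from zero and one. After integration over any interval of such rates, it converges to
\begin{align*}
1-h'(r).
\end{align*}
Thus a whole interval of rates can have intermediate fidelity, even though the channel and the model are both memoryless. In the qubit example of Section~\ref{sec:example}, the largest reliable rate of the averaged map on these codes is about half of~\eqref{eq:naive}.

\paragraph{Classical information.} For classical-quantum channels with positive definite model states, we obtain a converse for all codes and all rates. Theorem~\ref{thm:cq} states that the mismatch capacity of the averaged pretty good measurement is the regularization of $I_-$. The ordinary pretty good measurement achieves every rate below this capacity.

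\paragraph{Hypothesis testing.} Corollary~\ref{cor:testing} identifies $h'$ as the limit law of the Neyman--Pearson test between $\omega^\n$ and $\sigma^\n$ when the true state is $\nu^\n$, again after integration over the rate. It also gives the Stein exponent against finitely many positive definite i.i.d.\ alternatives.

\medskip
We do not determine the behaviour of the ordinary Petz map between $I_-$ and $I_+$. For quantum information, our converse does not cover rates $r\le r_0$ or codes outside the random ensemble.

\subsection{Related works}

For a correct model, the Petz map is near optimal~\cite{BK02} and achieves the coherent information with a second order correction~\cite{BDL16}. Recent one-shot analyses include~\cite{Bur25,CW26,Che26}. In particular, Burri~\cite{Bur25} showed that averaging cannot improve the matched Petz decoder. Kim~\cite{Kim26} discusses the phase diagram of Petz recovery with wrong noise parameters. Codes for compound channels~\cite{BBN09} address a different question, since there the decoder is designed for a set known to contain the true channel.

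The averaged pretty good measurement is the decoder of Beigi and Tomamichel~\cite{BT23}. Cheng and Liu~\cite{CL25} related it to Neyman--Pearson tests. Csisz\'ar and Narayan~\cite{CN95} conjectured that regularizing a random coding rate gives the classical mismatch capacity. Theorem~\ref{thm:cq} is a quantum statement of this type for a likelihood decoder. It does not address their conjecture, which concerns maximum-metric decoding.

Limits such as~\eqref{eq:hintro} occur in composite hypothesis testing. Berta, Brand\~ao and Hirche~\cite{BBH21} expressed Stein exponents as regularized relative entropies. Mosonyi, Szil\'agyi and Weiner~\cite{MSW22} used geometric means to show that, already for two alternatives, the exponent can be smaller than both pairwise exponents. Corollary~\ref{cor:testing} gives its value for positive definite alternatives.

\subsection{Overview of our method}

Let $a$ be the model state of the transmitted codeword, and let $c$ be the sum of the other model states. The error of the averaged decoder is a derivative of the true expectation of $\log(a+c)-\log a$. We call this expectation the \emph{logarithmic gap}. The usual trace inequalities do not control it, because the expectation is taken in a third state.

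Our main tool is a rigidity property of sums of product operators (Proposition~\ref{prop:key}). A vanishing error forces the gap to be $o(n)$. Conversely, a gap of order $o(n)$ becomes exponentially small after an arbitrarily small decrease in rate. Both statements come from the holomorphic function $a^{z/2}(a+c)^{-z/2}$ on a strip. The second uses the corona theorem~\cite{Ros80}, together with an approximation of a product projector obtained from Carleman's integral formula. Projector approximations play a related role in the strong converses of~\cite{BT26}, and our way of bounding matrix elements between spectral subspaces follows~\cite{AKL16}.

To evaluate the gap, we regard symmetric tensors as homogeneous polynomials. The quadratic form of a sum of tensor powers then becomes a supremum norm on a union of ellipsoids. This leads to Siciak's extremal function (see~\cite{Kli91}), which Poletsky's theorem~\cite{Pol91} expresses through analytic discs.

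\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the thresholds. Section~\ref{sec:main} states and proves the coding theorems, and Section~\ref{sec:example} treats an example. The appendices prove the basic properties of the thresholds and three estimates for Gaussian codes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Hilbert spaces are finite-dimensional and logarithms are natural. We write $H$ for the von Neumann entropy, $D$ for the relative entropy, and $\{X>Y\}$ for the projection onto the positive eigenspace of $X-Y$. The condition number of $W>0$ is $\|W\|\,\|W^{-1}\|$. A sequence is \emph{exponentially small} if it is $O(e^{-\kappa n})$ for some $\kappa>0$. The constants $C,\kappa>0$ may change from line to line. We write $z=s+it$ and $\bS=\{z:0\le s\le1\}$. The unit circle carries normalized arc length, denoted $|\cdot|$.

A state $\nu$ on $\mathbb C^d$ is purified by the matrix $\sqrt\nu$, regarded as a unit vector in $\mathbb C^d\ox\mathbb C^d$. Operators on $\mathbb C^d$ then act on the first factor.

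Let $\beta_0(t)=\frac\pi2(\cosh\pi t+1)^{-1}$, which is a probability density. The derivative of the logarithm at $b>0$ is~\cite{SBT17}
\begin{align}\label{eq:dlog}
\cL_b(c)=\int_0^\infty(b+y)^{-1}c\,(b+y)^{-1}\dd y
=\int_{\mathbb R}\beta_0(t)\,b^{-\frac{1-it}2}c\,b^{-\frac{1+it}2}\dd t .
\end{align}
The map $\cL_b$ is positive, with $\cL_b(b)=\one$ and $\cL_b(\one)=b^{-1}$. The logarithm is operator monotone and operator concave. In particular,
\begin{align}\label{eq:tangent}
\log b'\le\log b+\cL_b(b'-b)\qquad(b,b'>0).
\end{align}

We use three theorems from complex analysis.
\begin{enumerate}[(C1)]
\item \cite{Pol91} If $q\colon\mathbb C^N\to[-\infty,\infty)$ is upper semicontinuous, its largest plurisubharmonic minorant is $v\mapsto\inf_f\int q\circ f$. The integral is over the unit circle, and $f$ ranges over maps holomorphic near the closed unit disc with $f(0)=v$.
\item \cite[Theorem 4.3.4]{Hor90} If $v$ lies in the polynomial hull of a compact set $\Omega\subset\mathbb C^N$, then $u(v)\le\sup_\Omega u$ for every plurisubharmonic function $u$ on $\mathbb C^N$.
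\item \cite{Ros80} If $\varphi$ is a holomorphic row vector on the open disc with $\eps\le\|\varphi\|\le1$, there is a holomorphic column vector $\xi$ with $\varphi\xi=1$ and $\|\xi\|\le C\eps^{-4}$. The constant does not depend on the dimension. By conformal equivalence, the same holds on the interior of $\bS$.
\end{enumerate}

\subsection{Entropic quantities}

\begin{definition}[Disc functional]\label{def:h}
Let $\nu$ be a state and let $W_1,\dots,W_k>0$ act on $\mathbb C^d$. Put $W_0=\one$ and
\begin{align}\label{eq:disc}
h(\nu;W_1,\dots,W_k)=\sup_{f,\,T}\ \frac{-1}{1-|T_0|}\sum_{j=0}^k\int_{T_j}\log\tr\big(f^\dagger W_j^{-1}f\big).
\end{align}
Here $f$ is a $d\times d$ matrix function, holomorphic near the closed unit disc, with $f(0)=\sqrt\nu$. The sets $T_0,\dots,T_k$ form a measurable partition of the circle with $|T_0|<1$.
\end{definition}

The following theorem is proved in Section~\ref{sec:formula}.

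\begin{theorem}[Single-letter formula]\label{thm:formula}
For every state $\nu$ and all $W_1,\dots,W_k>0$,
\begin{align*}
\lim_{n\to\infty}\frac1n\tr\nu^\n\log\sum_{j=1}^kW_j^\n=h(\nu;W_1,\dots,W_k).
\end{align*}
\end{theorem}

\begin{definition}[Thresholds]
For a state $\nu$ and operators $\omega,\sigma>0$, let $h(r)=h(\nu;\omega,e^r\sigma)$ and $I=\tr\nu(\log\omega-\log\sigma)$. Define
\begin{align*}
I_-=\sup\{r:h(r)=\tr\nu\log\omega\},\qquad
I_+=\inf\{r:h(r)=r+\tr\nu\log\sigma\}.
\end{align*}
We also write $L_n(\gamma)=\tr\nu^\n\log(\omega^\n+\gamma\sigma^\n)$ for $\gamma\ge0$.
\end{definition}

By Theorem~\ref{thm:formula} and operator monotonicity, $L_n(\gamma_n)/n\to h(r)$ whenever $n^{-1}\log\gamma_n\to r$. The next proposition is proved in Appendix~\ref{app:props}.

\begin{proposition}\label{prop:props}\leavevmode
\begin{enumerate}[\normalfont(i)]
\item The function $h$ is convex with slopes in $[0,1]$. The thresholds are finite and $I_-\le I\le I_+$. On $(I_-,I_+)$ the slopes lie strictly between $0$ and $1$.
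\item If $\sigma'\ge\sigma$ commutes with $\omega$, then $I_-\ge\tr\nu(\log\omega-\log\sigma')$. If $\omega'\ge\omega$ commutes with $\sigma$, then $I_+\le\tr\nu(\log\omega'-\log\sigma)$.
\item If $\omega$ and $\sigma$ commute, or if $\nu=\omega$, then $I_-=I=I_+$.
\item For all real $t$ we have $I_-\le\tr\big[\omega^{it}\nu\omega^{-it}(\log\omega-\log\sigma)\big]$. If $I_-<I$, then $I<I_+$. Both strict inequalities hold if $\tr\nu[\log\omega,\log\sigma]\neq0$.
\end{enumerate}
\end{proposition}

\begin{definition}[Channel quantities]\label{def:channel}
Let $\cN,\cM\colon A\to B$ be channels. Let $\Psi^\rho_{RA}$ purify a state $\rho$, with $\dim R=\operatorname{rank}\rho$. Put
\begin{align*}
\nu=(\id\ox\cN)(\Psi^\rho),\qquad\omega=(\id\ox\cM)(\Psi^\rho),\qquad\sigma=\one_R\ox\omega_B .
\end{align*}
If $\omega>0$, these operators define $h$ and $I_\pm$. The \emph{saturation rate} of the model is
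\begin{align*}
r_0=\lambda_{\max}\big(\tr_R[\tilde\omega\log\tilde\omega]\big),\qquad
\tilde\omega=\sigma^{-1/2}\omega\,\sigma^{-1/2}.
\end{align*}
\end{definition}

\section{Mismatched decoding via the Petz map}\label{sec:main}

\subsection{Protocols}

\paragraph{Entanglement transmission.} As in~\cite{BDL16}, a code is specified by an operator $S\ge0$ on $A^n$, and the code space is $\supp S$. For $z=1+it$ and $\Sigma=\cM^\n(S)$, the rotated Petz map of the model is
\begin{align*}
\cD_t(X)=S^{z/2}\,(\cM^\n)^*\big(\Sigma^{-z/2}X\Sigma^{-\bar z/2}\big)\,S^{\bar z/2}.
\end{align*}
The ordinary Petz map is $\cD_0$, and the averaged map is $\int\beta_0(t)\cD_t\,\dd t$.

We use the Gaussian ensemble of~\cite{HSW08}. That is, $S=\sum_{j=1}^m\pj{y_j}$, where the $y_j$ are independent circular complex Gaussian vectors with covariance $\rho^\n$. The code space almost surely has dimension $m$ if $m\le\operatorname{rank}\rho^\n$. Let $\Phi$ be maximally entangled between the code space and a reference. The expected entanglement fidelities over the true channel are
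\begin{align*}
F_n(t)=\E\,\ev{\Phi}{(\id\ox\,\cD_t\circ\cN^\n)(\Phi)},\qquad
\bar F_n=\int\beta_0(t)F_n(t)\,\dd t .
\end{align*}

\paragraph{Classical communication.} Let $\cX$ be a finite alphabet, $x\mapsto\nu_x$ the true classical-quantum channel, and $x\mapsto\omega_x>0$ its model. For a code with $m$ words in $\cX^n$, let $N_j$ and $M_j$ be the true and model output states of word $j$, and put $\Sigma=\sum_jM_j$. The pretty good measurement has elements $\Sigma^{-1/2}M_j\Sigma^{-1/2}$. Its averaged version has elements $\cL_\Sigma(M_j)$. The \emph{mismatch capacity} $\bar C$ is the supremum of $\liminf n^{-1}\log m$ over all sequences of codes with
\begin{align*}
\frac1m\sum_{j=1}^m\tr N_j\cL_\Sigma(M_j)\to1 .
\end{align*}
For a distribution $P$ on $\cX^k$, let $I_-(P)$ be the lower threshold of
\begin{align*}
\nu=\sum_{x^k}P(x^k)\pj{x^k}\ox\nu_{x^k},\quad
\omega=\sum_{x^k}\pj{x^k}\ox\omega_{x^k},\quad
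\sigma=\one\ox\sum_{x^k}P(x^k)\omega_{x^k},
\end{align*}
where $\nu_{x^k}$ and $\omega_{x^k}$ are the product output states.

\subsection{Coding theorems}

\begin{theorem}[Entanglement transmission]\label{thm:quantum}
In the setting of Definition~\ref{def:channel}, assume $\omega>0$. Consider Gaussian codes of sizes $m_n$ with $n^{-1}\log m_n\to r\in(0,H(\rho))$.
\begin{enumerate}[\normalfont(i)]
\item If $r<I_-$, then $1-\bar F_n$ is exponentially small, and so is $1-F_n(t)$ for each fixed $t$.
\item If $r>\max\{I_+,r_0\}$, then $\bar F_n$ is exponentially small, and so is $F_n(t)$ for each fixed $t$.
\item Let $r>r_0$. If $r>I_-$, then $\limsup\bar F_n<1$. If $r<I_+$, then $\liminf\bar F_n>0$.
\item Write $\bar F_n[r]$ for the fidelity at $m_n=\lceil e^{nr}\rceil$. If $\max\{0,r_0\}<r_1<r_2<H(\rho)$, then
\begin{align*}
\lim_{n\to\infty}\int_{r_1}^{r_2}\big(1-\bar F_n[r]\big)\,\dd r=h(r_2)-h(r_1).
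\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
Every vector $\psi_{RB}$ satisfies $\pj\psi\le\omega_R^{-1}\ox\psi_B$. Hence $\omega\le\omega_R^{-1}\ox\omega_B$, and so $I\le H(\rho)$. Part (i) therefore covers every rate in $(0,I_-)$. For $\cM=\cN$ it recovers the rate $I_c(\cN,\rho)$.
\end{remark}

\begin{theorem}[Mismatch capacity]\label{thm:cq}
For every finite classical-quantum channel and every model with positive definite output states,
\begin{align*}
\bar C=\sup_{k\ge1}\ \frac1k\sup_{P\text{ on }\cX^k}I_-(P).
\end{align*}
Every rate in $(0,\bar C)$ is achievable with exponentially small error, by the averaged measurement and also by the ordinary pretty good measurement.
\end{theorem}

\paragraph{Outline of the proof:}
\begin{enumerate}[(a)]
\item We relate the error to the logarithmic gap, for arbitrary sums of product operators.
\item We compute the gap per copy for sums of tensor powers.
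\item We reduce Gaussian codes to the two operators $\omega^\n$ and $m\sigma^\n$.
\item For the converse in Theorem~\ref{thm:cq}, we apply (a) to a given code and to its Cartesian powers.
\end{enumerate}

\subsection{Rigidity of the logarithmic gap}

Fix a Hilbert space $\cK$ and $K\ge1$. Call an operator on $\cK^\n$ \emph{$K$-regular} if it is a nonempty finite sum of products $W_1\ox\dots\ox W_n$, where each $W_i>0$ has condition number at most $K^2$. The number of summands is unrestricted. Such an operator has condition number at most $K^{2n}$.

\begin{lemma}\label{lem:regular}
Let $b$ be $K$-regular, and let $\tau=\tau_1\ox\dots\ox\tau_n$ be a product of unit vectors.
\begin{enumerate}[\normalfont(i)]
\item For $g=g_1\ox\dots\ox g_n$ we have $\|b^{1/2}gb^{-1/2}\|\le\prod_i\min\{K\|g_i\|,\,1+K\|g_i-\one\|\}$.
\item For $0<\delta<1$ there is an operator $Q$, depending only on $\tau$ and $\delta$, such that
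\begin{align*}
\|Q-\pj\tau\|\le e^{-\delta^2n},\qquad\|b^{1/2}Qb^{-1/2}\|\le e^{5K\delta n}.
\end{align*}
\item Let $\eta>0$. Measured in $\tau$, the observable $\log b$ deviates from its mean by more than $\eta n$ with exponentially small probability. The constants depend only on $K$ and $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\alpha_i$ be the minimum in the statement. Every factor $W_i$ of every summand satisfies $g_i^\dagger W_ig_i\le\alpha_i^2W_i$. Taking tensor products and summing gives $g^\dagger bg\le(\prod_i\alpha_i^2)\,b$.

(ii) Put $g_\zeta=\bigotimes_i\big(\pj{\tau_i}+\zeta(\one-\pj{\tau_i})\big)$. This polynomial in $\zeta$ is unitary on the circle, and $g_0=\pj\tau$. Let $\Gamma$ be the arc centred at $1$ with $|\Gamma|=\delta$. Let $\varphi$ be the outer function of modulus $e^{\delta(1-\delta)n}$ on $\Gamma$ and $e^{-\delta^2n}$ elsewhere. Since $\int\log|\varphi|=0$, we may take $\varphi(0)=1$. Then $\int\varphi(\zeta)g_\zeta=\pj\tau$, so $Q=\int_\Gamma\varphi(\zeta)g_\zeta$ satisfies the first bound. On $\Gamma$ we have $|\zeta-1|\le\pi\delta$. Thus (i) bounds the second norm by $e^{\delta n+\pi K\delta n}$.

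(iii) Let $\Pi_1=\{\log b\le y\}$ and $\Pi_2=\{\log b\ge y+\eta n\}$. By (ii),
\begin{align*}
\ev\tau{\Pi_2}\ev\tau{\Pi_1}\le e^{-\delta^2n}+\|\Pi_2Q\Pi_1\|
\le e^{-\delta^2n}+e^{5K\delta n-\eta n/2}.
\end{align*}
For small $\delta$ this is exponentially small, uniformly in $y$. This proves concentration about a median. The spectrum of $\log b$ has diameter at most $2n\log K$, so the mean differs from the median by $o(n)$.
\end{proof}

Now fix finitely many pairs $(W_x,\tau_x)$, $x\in\cX$. Here $\tau_x\in\cK$ is a unit vector and $W_x>0$ has condition number at most $K^2$. For a word $x^n$ put $a=\bigotimes_iW_{x_i}$ and $\tau=\bigotimes_i\tau_{x_i}$. For $c\ge0$ define the error and the logarithmic gap by
\begin{align*}
\mathsf e(a,c)=\ev\tau{\cL_{a+c}(c)},\qquad
\Delta(a,c)=\ev\tau{\log(a+c)-\log a}.
\end{align*}
Both are unchanged when $a$ and $c$ are rescaled together. The gap is increasing in $c$, and $0\le\mathsf e\le\Delta$ by~\eqref{eq:tangent}.

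\begin{proposition}[Rigidity]\label{prop:key}
Let $n$ run through an infinite set of integers. For each $n$ choose any word $x^n$ and any $K$-regular operator $c$.
\begin{enumerate}[\normalfont(i)]
\item If $\mathsf e(a,c)\to0$, then $\Delta(a,c)=o(n)$.
\item If $\Delta(a,c)=o(n)$, the same holds with $\tau$ replaced by $a^{it}\tau$, for every real $t$.
\item If $\Delta(a,c)=o(n)$, then $\Delta(a,e^{-\eta n}c)$ is exponentially small for every $\eta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Rescale each $W_x$, and $c$ accordingly, so that $\ev{\tau_x}{\log W_x}=0$. Put
\begin{align*}
b=a+c,\qquad\Theta(z)=a^{z/2}b^{-z/2}.
\end{align*}
Then $\Delta(a,c)=\ev\tau{\log b}$. Since $a^s\le b^s$ for $0\le s\le1$, we have $\|\Theta\|\le1$ on $\bS$.

\medskip\noindent\textbf{Proof of (i):}
Let $P_i=\one-\pj{\tau_{x_i}}$ act on site $i$, and put
\begin{align*}
\bar P=\frac1n\sum_iP_i,\qquad X(z)=\Theta(z)^{-1}\bar P\,\Theta(z),\qquad k_n(z)=\ev\tau{X(z)}.
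\end{align*}
For $z\in\bS$, the operator $a^{-z/2}P_ia^{z/2}$ acts on one site and has norm at most $K$. By Lemma~\ref{lem:regular}(i) and the three lines theorem, conjugation by $b^{z/2}$ increases the norm of a one-site operator by a factor of at most $K$. Hence $\|X\|\le K^2$ on $\bS$. The entire function $k_n$ is real on the imaginary axis. By reflection, it is bounded by $K^2$ for $|\re z|\le1$. Also $k_n(0)=0$.

For $z=1+it$ let $\zeta_t=\Theta(z)\tau$ and $\mathsf e_t=1-\|\zeta_t\|^2$. Equation~\eqref{eq:dlog} gives $\int\beta_0(t)\mathsf e_t\,\dd t=\mathsf e(a,c)$. Since $\|(\one-\Theta^\dagger\Theta)\tau\|^2\le\mathsf e_t$ and $\Theta^\dagger\Theta X=\Theta^\dagger\bar P\Theta$,
\begin{align}\label{eq:almostreal}
\big|k_n(1+it)-\ev{\zeta_t}{\bar P}\big|\le K^2\sqrt{\mathsf e_t}.
\end{align}
Let $\mu$ be the harmonic measure of $\bS$ seen from $1/2$. On each boundary line its density is $(2\cosh\pi t)^{-1}\le C\beta_0(t)$. Therefore $\im k_n\to0$ in $L^2(\mu)$. The real and imaginary parts of $k_n-k_n(1/2)$ have equal $L^2(\mu)$ norms. It follows that $k_n-k_n(1/2)\to0$ in $L^2(\mu)$, and hence in the interior of $\bS$. By Vitali's theorem on $|\re z|<1$, this convergence also holds at $0$. Thus $k_n(1/2)\to0$, and $k_n\to0$ in $L^2(\mu)$.

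By~\eqref{eq:almostreal} we can now choose $t=t_n$ so that $\zeta=\zeta_{t_n}$ satisfies $\|\zeta\|\to1$ and $\ev\zeta{\bar P}\to0$. Write $\log a=\sum_iO_i$ with $O_i=\log W_{x_i}$. Our normalization gives $(\one-P_i)O_i(\one-P_i)=0$, so $|\ev\zeta{O_iO_j}|\le C\|P_i\zeta\|$ for $i\ne j$. Consequently $\|(\log a)\zeta\|=o(n)$.

Fix $\eta>0$, and let $\Pi_a=\{\log a\le\eta n\}$ and $\Pi_b=\{\log b\ge\Delta(a,c)-\eta n\}$. Then $\|\zeta-\Pi_a\zeta\|\to0$, and $\|\tau-\Pi_b\tau\|\to0$ by Lemma~\ref{lem:regular}(iii). Hence
\begin{align*}
1-o(1)=\langle\zeta|\Theta(1+it_n)|\tau\rangle
\le\|\Pi_a\Theta(1+it_n)\Pi_b\|+o(1)\le e^{\eta n-\Delta(a,c)/2}+o(1).
\end{align*}
Since $\eta$ is arbitrary, $\Delta(a,c)=o(n)$.

\medskip\noindent\textbf{Propagation through the strip:}
From now on assume $\Delta(a,c)=o(n)$. In particular $\|\log b\|=O(n)$. For a tuple $v=(v_x)_{x\in\cX}$ of nonzero vectors, put
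\begin{align*}
u_n(v)=\frac1n\log\Big\|(\one+b)^{-1/2}\bigotimes_iv_{x_i}\Big\|^2 .
\end{align*}
Let $f(z)=(W_x^{z/2}\tau_x)_x$. We claim that
\begin{align}\label{eq:leaf}
\sup_{z\in\bS}|u_n(f(z))|\to0 .
\end{align}
The functions $u_n$ are uniformly bounded on compact sets. They are also equicontinuous there. Indeed, $v'_x=g_xv_x$ for some $g_x$ with $\|g_x-\one\|=\|v_x'-v_x\|/\|v_x\|$, and we can apply the adjoint of Lemma~\ref{lem:regular}(i) to $\one+b$. The set $f(\bS)$ has compact closure among tuples of nonzero vectors. By the Arzel\`a--Ascoli theorem, it suffices to show that $U=u\circ f$ vanishes on $\bS$ for every locally uniform subsequential limit $u$.

The function $U$ is continuous and subharmonic on $\mathbb C$, and it has three further properties. Lemma~\ref{lem:regular}(iii) gives $U(0)=0$. The inequality $(\one+b)^{-1}\le a^{-s}$ gives $U\le0$ on $\bS$. Finally, $(\one+b)^{-1}\le\one$ and our normalization give $U(s+it)\le Cs^2$ for $|s|\le1$.

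Suppose that $U$ does not vanish identically on $\bS$. By the maximum principle, there is $\alpha>0$ with $U(1/2+it)\le-\alpha$ for $|t|\le2$. Comparison with a harmonic function gives
\begin{align*}
U(s+it)\le-\alpha\sinh(\pi s/4)\cos(\pi t/4)\qquad(0\le s\le1/2,\ |t|\le2).
\end{align*}
The mean of $U$ on a small circle $|z|=\varrho$ is then at most $-\alpha'\varrho+C\varrho^2<0$, with $\alpha'>0$. This contradicts $U(0)=0$ and proves~\eqref{eq:leaf}.

\medskip\noindent\textbf{Proof of (ii):}
Suppose that $\log b$ has mean at least $\eta n$ in the product vector $a^{it}\tau$, along a subsequence. By Lemma~\ref{lem:regular}(iii), the mean of $(\one+b)^{-1}$ in this vector is exponentially small. This contradicts~\eqref{eq:leaf} at $z=2it$.

\medskip\noindent\textbf{Proof of (iii):}
Since $b^{-s}\ge(\one+b)^{-1}$, equation~\eqref{eq:leaf} shows that the row vector $\langle\tau|\Theta(z)$ has norm between $e^{-o(n)}$ and $1$ throughout $\bS$. By (C3) there is a holomorphic vector $\xi$ with
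\begin{align*}
\langle\tau|\Theta(z)\xi(z)\rangle=1,\qquad\|\xi\|_\infty\le e^{o(n)}.
\end{align*}
Choose $\delta\in(0,1)$ with $10K^2\delta+2\delta^2\le\eta$. Take $Q$ from Lemma~\ref{lem:regular}(ii), and put
\begin{align*}
G=Q\,\Theta\,\xi,\qquad\eps=e^{-\delta^2n}\|\xi\|_\infty .
\end{align*}
Then $\eps$ is exponentially small and $\|G(z)-\tau\|\le\eps$. For $\re z=1$, the operator $c_z=a^{-\bar z/2}ca^{-z/2}$ is $K^2$-regular, and $\Theta^\dagger c_z\Theta\le\one$. Thus the boundary values on this line satisfy, almost everywhere,
\begin{align}\label{eq:csmall}
e^{-\eta n}\ev G{c_z}\le e^{(10K^2\delta-\eta)n}\|\xi\|_\infty^2\le\eps^2 .
\end{align}

Let $b_0=a+e^{-\eta n}c$ and $\Theta_0(z)=a^{z/2}b_0^{-z/2}$. The vector $V=\Theta_0^{-1}G$ is bounded and holomorphic. On $\re z=0$ we have $\|V\|=\|G\|$. On $\re z=1$, equation~\eqref{eq:csmall} gives $\|V\|^2\le\|G\|^2+\eps^2$. Hence $\|V\|\le1+2\eps$ in the strip. On the other hand, $\|\Theta_0^\dagger\tau\|\le1$ and $\re\langle\Theta_0^\dagger\tau|V\rangle=\re\langle\tau|G\rangle\ge1-\eps$. For large $n$ we conclude that
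\begin{align*}
\|V(z)-\Theta_0(z)^\dagger\tau\|^2\le10\eps .
\end{align*}

Put $\chi(z)=\ev\tau{\Theta_0(z)}$. We have shown that $\bar\chi$ is within $\sqrt{10\eps}$ of the holomorphic function $\langle\tau|V\rangle$. Integrate their difference over the circle $|z-2\varrho|=\varrho$, where $\varrho<1/3$. Since $\oint\bar\chi\,\dd z=2\pi i\varrho^2\,\overline{\chi'(2\varrho)}$, we get $|\chi'(2\varrho)|\le\sqrt{10\eps}/\varrho$. Moreover $|\chi''|\le Cn^2$ on $\bS$, because $\Theta_0$ is a contraction and $\|\log a\|,\|\log b_0\|=O(n)$. Therefore
\begin{align*}
\Delta(a,e^{-\eta n}c)=-2\chi'(0)\le2\sqrt{10\eps}/\varrho+Cn^2\varrho .
\end{align*}
Taking $\varrho=\eps^{1/4}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}\label{sec:formula}

Let $\cK=\mathbb C^d\ox\mathbb C^d$, and let $\tau=\sqrt\nu\in\cK$ now denote the single-copy purification. Put $b_n=\sum_{j=1}^kW_j^\n$. Fix a real number $y$. Set $\widehat W_0=\one$ and $\widehat W_j=e^{-y}W_j$ for $j\ge1$, and define
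\begin{align*}
q(v)=\min_{0\le j\le k}\log\ev v{\widehat W_j^{-1}}\qquad(v\in\cK).
\end{align*}
Let $u$ be the largest plurisubharmonic minorant of $q$. We first show that
\begin{align}\label{eq:resolvent}
\lim_{n\to\infty}\frac1n\log\tr\nu^\n(\one+e^{-ny}b_n)^{-1}=u(\tau).
\end{align}

\paragraph{Polynomials:} Each symmetric tensor $w\in\cK^\n$ defines a homogeneous polynomial $p_w(v)=\langle w|v^\n\rangle$, and every homogeneous polynomial of degree $n$ arises in this way. The Haar average of $\pj v^\n$ is the normalized projection onto the symmetric subspace, whose dimension is polynomial in $n$. Thus, for $W>0$, the number $\ev w{W^\n}$ agrees up to a polynomial factor with
\begin{align*}
\max_{v\ne0}\ |p_w(v)|^2\big/\ev v{W^{-1}}^n .
\end{align*}
The trace in~\eqref{eq:resolvent} is the maximum of $|p_w(\tau)|^2/\sum_j\ev w{\widehat W_j^\n}$ over symmetric $w\ne0$. Up to a polynomial factor it therefore equals $\Xi_n(\tau)$, where
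\begin{align*}
\Xi_n(v)=\sup\big\{|p(v)|^2: p\text{ homogeneous of degree }n,\ |p|^2\le e^{nq}\big\}.
\end{align*}
The sequence $\Xi_n(v)$ is supermultiplicative. Hence $n^{-1}\log\Xi_n(v)$ converges to its supremum, which we call $u_*(v)$. It is finite for $v\ne0$.

\paragraph{Hulls:} The functions $n^{-1}\log|p|^2$ are plurisubharmonic, so $u_*\le u$. Each of $q,u,u_*$ increases by $2\log|\lambda|$ when $v$ is multiplied by $\lambda\ne0$. For the reverse inequality we may therefore assume $u_*(v)=0$. Let $\Omega=\{q\le0\}$, a compact union of ellipsoids. Then $|p(v)|\le\sup_\Omega|p|$ for all homogeneous $p$.

Since $\Omega$ is invariant under phases, the homogeneous parts of any polynomial $p$ are bounded on $\Omega$ by $\sup_\Omega|p|$. Thus $|p(v)|\le(1+\deg p)\sup_\Omega|p|$. Applying this to powers of $p$ shows that $v$ lies in the polynomial hull of $\Omega$. By (C2), $u(v)\le0$. This proves~\eqref{eq:resolvent}.

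\paragraph{Discs:} We have $u(\tau)\le q(\tau)\le0$. By (C1), $u(\tau)<0$ holds exactly when some disc and some partition satisfy
\begin{align*}
y\,(1-|T_0|)+\sum_{j=0}^k\int_{T_j}\log\tr\big(f^\dagger W_j^{-1}f\big)<0 .
\end{align*}
This cannot happen with $|T_0|=1$, because $\log\|f\|^2$ is subharmonic and vanishes at $0$. Hence $u(\tau)<0$ if and only if $y<h$, where $h$ is the supremum in~\eqref{eq:disc}.

\paragraph{The last step:} By Lemma~\ref{lem:regular}(iii), $n^{-1}\log b_n$ concentrates exponentially about its mean $h_n$. If $h_n\le y-\eta$ along a subsequence, for some $\eta>0$, then the trace in~\eqref{eq:resolvent} tends to one along it, and so $y\ge h$. If $h_n\ge y+\eta$ along a subsequence, then the trace is exponentially small along it, and so $y<h$. Every limit point of the bounded sequence $h_n$ therefore equals $h$. \qed

\begin{corollary}[Hypothesis testing]\label{cor:testing}
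Let $\nu$ be any state.
\begin{enumerate}[\normalfont(i)]
\item For $W_1,\dots,W_k>0$ and $0<\eps<1$, the minimum of $\max_j\tr W_j^\n\Lambda$ over tests $0\le\Lambda\le\one$ with $\tr\nu^\n\Lambda\ge1-\eps$ is
\begin{align*}
\exp\big(n[H(\nu)+h(\nu;W_1,\dots,W_k)]+o(n)\big).
\end{align*}
\item For $\omega,\sigma>0$ and $r_1<r_2$,
\begin{align*}
\lim_{n\to\infty}\int_{r_1}^{r_2}\tr\nu^\n\{e^{nr}\sigma^\n>\omega^\n\}\,\dd r=h(r_2)-h(r_1).
\end{align*}
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\Pi=\{|n^{-1}\log b_n-h|\le\eta\}$, and let $\Pi'$ be the $\eta$-typical projection of $\nu^\n$. Both have probability tending to one. The test $\Pi\Pi'\Pi$ is therefore admissible for large $n$, and $\tr b_n\Pi\Pi'\Pi\le e^{n(h+H(\nu)+2\eta)}$. Conversely,
\begin{align*}
b_n\ge e^{n(h+H(\nu)-2\eta)}\,\Pi\Pi'\nu^\n\Pi'\Pi ,
\end{align*}
and $\Pi\Pi'\nu^\n\Pi'\Pi$ is within $o(1)$ of $\nu^\n$ in trace norm. This gives the matching bound for every admissible test.

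(ii) The layer cake theorem~\cite{CL25} states that $\cL_b(c)=\int_0^\infty\{c>yb\}\,\dd y$ for $b>0$ and $c\ge0$. Writing $\pi_n(r)$ for the integrand in (ii), we obtain
\begin{align*}
\frac{\dd}{\dd r}\frac{L_n(e^{nr})}n=\int_0^1\pi_n\Big(r+\frac1n\log\frac{1-y}y\Big)\dd y .
\end{align*}
Integrate over $[r_1,r_2]$. The shift changes the integral by $O(1/n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quantum}}

Write $y_j=(\langle g_j|\ox\one)|\Ps i^{\rho}\rangle^\n$, with independent standard complex Gaussian vectors $g_j$ in $R^n$. Put
\begin{align*}
N_j=\cN^\n(\pj{y_j}),\qquad M_j=\cM^\n(\pj{y_j}),\qquad\Sigma_m=\sum_{j\le m}M_j .
\end{align*}
Then $\E\tr N_j=1$ and $\E M_j=\omega_B^\n$. With $\lambda=\lambda_{\min}(\omega)$, we also have
\begin{align}\label{eq:cond}
\tr N_j\le\|g_j\|^2,\qquad\lambda^n\|g_j\|^2\one\le M_j\le\|g_j\|^2\one .
\end{align}
For $m=m_n$, define
\begin{align*}
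p_n(t)=\E\tr\Big[N_1\Sigma_m^{-\frac{1-it}2}M_1\Sigma_m^{-\frac{1+it}2}\Big],\qquad
\eps_n=1-\int\beta_0p_n=\E\tr N_1\cL_{\Sigma_m}(\Sigma_m-M_1).
\end{align*}
We need the following estimates, which are proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Under the hypotheses of Theorem~\ref{thm:quantum}:
\begin{enumerate}[\normalfont(i)]
\item $|F_n(t)-p_n(t)|\le C(1+|t|)e^{-\kappa n}$.
\item For $\gamma\ge0$ we have $\E\tr N_1\log(M_1+\gamma\omega_B^\n)\ge L_n(\gamma)$. For $\gamma\ge1$ the difference is at most $C(n+\log\gamma)/\gamma$.
\item If $r>r_0$, then, uniformly for $m_n/2\le m\le2m_n$, the event
\begin{align}\label{eq:good}
\Sigma_m-M_1\ge(1-e^{-\kappa n})\,m\,\omega_B^\n
\end{align}
fails with probability at most $\exp(-e^{\kappa n})$ for large $n$.
\end{enumerate}
\end{lemma}

\paragraph{Removing the average:} By~\eqref{eq:cond}, the condition number of $\Sigma_m$ is at most $\lambda^{-n}$. Hence $p_n$ is Lipschitz in $t$ with constant $O(n)$. It takes values in $[0,1]$, and $\beta_0$ is continuous and positive. Thus, if $\eps_n$ is exponentially small, so is $1-p_n(t)$ for each fixed $t$. The same implication holds from $1-\eps_n$ to $p_n(t)$. In view of Lemma~\ref{lem:gauss}(i), it remains only to analyse $\eps_n$.

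Below we apply Proposition~\ref{prop:key} to a one-letter alphabet, with $\tau$ purifying $\nu^\n$. We put $a=\omega^\n$ and $c=m\sigma^\n$.

\paragraph{Achievability:} Use~\eqref{eq:tangent}, then Jensen's inequality in $M_2,\dots,M_m$, and then Lemma~\ref{lem:gauss}(ii). This gives
\begin{align}\label{eq:direct}
\eps_n\le\E\tr N_1\big[\log(M_1+m\omega_B^\n)-\log M_1\big]\le\Delta(a,c)+O(n/m).
\end{align}
If $r<r'<I_-$, then $\Delta(a,e^{nr'}\sigma^\n)=o(n)$ by Theorem~\ref{thm:formula}. By Proposition~\ref{prop:key}(iii), $\Delta(a,c)$ is exponentially small. This proves (i).

\paragraph{Reduction to two operators:} Assume $r>r_0$. We claim that
\begin{align}\label{eq:reduce}
\eps_n=\mathsf e(a,c)+O(e^{-\kappa n}),\qquad\text{where }\mathsf e(a,c)=mL_n'(m).
\end{align}
Let $\phi(m)=\E\tr N_1\log\Sigma_m$. Jensen's inequality bounds $\phi(m)$ from above. For a lower bound, use~\eqref{eq:good} when it holds and $\Sigma_m\ge M_1$ otherwise. This event is independent of $g_1$, so Lemma~\ref{lem:gauss} yields
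\begin{align*}
\phi(m)=L_n(m)+O(e^{-\kappa_0n})\qquad(m_n/2\le m\le2m_n)
\end{align*}
for some $0<\kappa_0<r$. Now take $m=m_n$ and $l=\lceil e^{-\kappa_0n/2}m\rceil$. By~\eqref{eq:tangent} and the symmetry of $M_2,\dots,M_m$,
\begin{align*}
\phi(m)-\phi(m-l)&\ge\frac l{m-1}\,\eps_n,\\
\phi(m+l)-\phi(m)&\le l\,\E\tr N_1\cL_{\Sigma_m}(\omega_B^\n)\le\frac lm\big(\eps_n+O(e^{-\kappa n})\big).
\end{align*}
The last step uses~\eqref{eq:good}. When that event fails, the trace is at most $\lambda^{-n}$ by~\eqref{eq:cond}.

The resolvent formula in~\eqref{eq:dlog} gives $|L_n''(\gamma)|\le2L_n'(\gamma)/\gamma\le2/\gamma^2$. Both differences above therefore equal $lL_n'(m)+O(e^{-\kappa_0n})$. Dividing by $l/m$ proves~\eqref{eq:reduce}.

\paragraph{The last step:} Observe that $1-\mathsf e(a,c)=\mathsf e(c,a)\le\Delta(\sigma^\n,\omega^\n/m)$. If $r>r'>I_+$, then $\Delta(\sigma^\n,e^{-nr'}\omega^\n)=o(n)$. Proposition~\ref{prop:key}(iii) and~\eqref{eq:reduce} now give (ii).

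If $\eps_n\to0$ along a subsequence, then $\Delta(a,c)=o(n)$ along it, by Proposition~\ref{prop:key}(i). Hence $h(r)=\tr\nu\log\omega$, that is, $r\le I_-$. Exchanging $a$ and $c$, we see that $\eps_n\to1$ along a subsequence forces $r\ge I_+$. This proves (iii).

Finally, $e^{nr}L_n'(e^{nr})$ is the derivative of $L_n(e^{nr})/n$ with respect to $r$. Rounding $e^{nr}$ changes it by $o(1)$. Part (iv) follows from~\eqref{eq:reduce}, dominated convergence and Theorem~\ref{thm:formula}. \qed

\subsection{Proof of Theorem~\ref{thm:cq}}

\paragraph{Achievability:} Fix $P$ on $\cX^k$ and $0<r<I_-(P)$. Draw $m=\lceil e^{\ell r}\rceil$ words independently from $P^\ell$. Since $\nu,\omega,\sigma$ are block diagonal,
\begin{align*}
L_\ell(\gamma)=\E\tr N_1\log(M_1+\gamma\,\E M_2).
\end{align*}
As in~\eqref{eq:direct}, the expected error of the averaged measurement is at most $L_\ell(m)-L_\ell(0)$. This is exponentially small by Theorem~\ref{thm:formula} and Proposition~\ref{prop:key}(iii). The condition number of $\Sigma$ is $e^{O(\ell)}$, so the Lipschitz argument above gives the same conclusion for the ordinary measurement. For block lengths not divisible by $k$, append a fixed suffix to every word. This changes neither error probability. Thus the rate $r/k$ is achievable.

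\paragraph{Converse:} We apply Proposition~\ref{prop:key} with $W_x=\omega_x$ and $\tau_x=\sqrt{\nu_x}$. All sums of model output states are $K$-regular for one fixed $K$. Fix $\eta>0$. Part (iii) has the following uniform consequence: there are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$, all words and all $K$-regular $c$,
\begin{align}\label{eq:uniform}
\Delta(a,c)\le\delta n\quad\Longrightarrow\quad\Delta(a,e^{-\eta n}c)\le1 .
\end{align}
Otherwise, counterexamples with $\delta\to0$ and $n\to\infty$ would contradict (iii).

Take codes of lengths $k\to\infty$ and sizes $m_k\ge2$, with average errors $\eps_k\to0$. At least half of the words have error at most $2\eps_k$. Let $J$ index these words. The error of word $j$ is $\mathsf e(M_j,\Sigma-M_j)$. Applying Proposition~\ref{prop:key}(i) to the word in $J$ with the largest gap, we obtain
\begin{align*}
\max_{j\in J}\tr N_j(\log\Sigma-\log M_j)\le\delta k/2
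\end{align*}
for all large $k$. Fix such a $k$. Let $\Sigma_J=\sum_{j\in J}M_j\le\Sigma$, and let $P$ be the distribution of a uniformly chosen word in $J$.

For any $j_1,\dots,j_\ell\in J$, consider the concatenated word of length $n=k\ell$. Put $a=M_{j_1}\ox\dots\ox M_{j_\ell}$ and $c=\Sigma_J^{\ox\ell}$. The operator $c$ is $K$-regular and $a\le c$. Hence, for large $\ell$,
\begin{align*}
\Delta(a,c)\le\log2+\delta n/2\le\delta n .
\end{align*}
Apply~\eqref{eq:uniform} and average over $j_1,\dots,j_\ell$. For the triple associated with $P$, this gives
\begin{align*}
L_\ell\big((|J|e^{-\eta k})^\ell\big)-L_\ell(0)\le1 .
\end{align*}
Letting $\ell\to\infty$ in Theorem~\ref{thm:formula}, we conclude that
\begin{align*}
\frac1kI_-(P)\ge\frac1k\log\frac{m_k}2-\eta .
\end{align*}
Let $k\to\infty$ and then $\eta\to0$. Codes with one word need no argument, since a point mass has $I_-(P)=0$. \qed

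\section{Example: 50-50 erasure channel without a flag}\label{sec:example}

Let the true channel be a noiseless qubit channel, and let $\rho=\one/2$. Suppose the receiver believes that half of the qubits are replaced by a fixed state:
\begin{align*}
\cM(X)=\tfrac12X+\tfrac12(\tr X)\operatorname{diag}\big(\tfrac34,\tfrac14\big).
\end{align*}
The span of $|00\rangle$ and $|11\rangle$ is invariant under $\omega$ and $\sigma$, and it supports $\nu$. On this subspace
\begin{align*}
\nu=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
\omega=\frac1{16}\begin{pmatrix}7&4\\4&5\end{pmatrix},\qquad
\sigma=\frac1{16}\begin{pmatrix}10&0\\0&6\end{pmatrix}.
\end{align*}
The remaining eigenvalues of $\omega$ are $1/16$ on $|01\rangle$ and $3/16$ on $|10\rangle$. We find $\tr_R\tilde\omega=\one$ and $\tr_R\tilde\omega^2=\operatorname{diag}(127/150,\,89/90)$. Since $x\log x\le x^2-x$, it follows that $r_0<0$. Theorem~\ref{thm:quantum} thus applies at every rate in $(0,\log2)$.

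The thresholds depend only on the displayed blocks. Direct evaluation gives $I=0.2424\ldots$ nats. The unitaries $\omega^{it}$ rotate the Bloch vector $(1,0,0)$ of $\nu$ about the axis $(4,0,1)$. After half a turn, its third component is $8/17$. By Proposition~\ref{prop:props}(iv),
\begin{align*}
I_-\le I-\tfrac4{17}\log\tfrac53<0.123 .
\end{align*}
In the eigenbasis of $\omega$, with the larger eigenvalue first, $16\sigma$ has diagonal entries $8\pm2/\sqrt{17}$ and off-diagonal entries of modulus $8/\sqrt{17}$. It is therefore dominated by
\begin{align*}
16\sigma'=\operatorname{diag}\Big(8+\tfrac2{\sqrt{17}}+\tfrac1{10},\ 8-\tfrac2{\sqrt{17}}+\tfrac{640}{17}\Big).
\end{align*}
In the original basis, $16\omega\le\operatorname{diag}(11,9)$. Proposition~\ref{prop:props}(ii) and (iv) now give
\begin{align*}
0.114<I_-<0.123,\qquad0.242<I<I_+<0.251 .
\end{align*}

To summarize, both Petz maps decode Gaussian codes reliably at rates up to $0.114$, and both fail completely at rates from $0.251$. At every rate from $0.123$ to $0.242$, the classical formula~\eqref{eq:naive} predicts a vanishing error. There the error of the averaged Petz map stays bounded away from both zero and one.

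\appendix
\section{Properties of the thresholds}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:props}]
(i) Each candidate in~\eqref{eq:disc} is affine in $r$, with slope $|T_2|/(1-|T_0|)\in[0,1]$. By Theorem~\ref{thm:formula} and operator monotonicity,
\begin{align}\label{eq:max}
h(r)\ge\max\{\tr\nu\log\omega,\ r+\tr\nu\log\sigma\}.
\end{align}
Equality holds if $e^r\sigma\le\omega$ or $\omega\le e^r\sigma$. The remaining claims follow from convexity.

(ii) For commuting $a,c>0$ we have $\log(a+c)\le\max\{\log a,\log c\}+\log2$. By the law of large numbers, \eqref{eq:max} is thus an equality for commuting operators. Now use that $h$ is monotone in $\omega$ and in $\sigma$.

(iii) The commuting case follows from (ii). If $\nu=\omega$, then $I=D(\omega\|\sigma)$. Corollary~\ref{cor:testing}(i) with the single alternative $\sigma$ gives admissible tests with $\tr(\omega^\n+e^{nI}\sigma^\n)\Lambda\le e^{o(n)}$. The same corollary with the two alternatives $\omega,e^I\sigma$ then gives $h(I)\le-H(\omega)$. So~\eqref{eq:max} is an equality at $r=I$.

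(iv) By Proposition~\ref{prop:key}(ii), the equality $h(I_-)=\tr\nu\log\omega$ persists, at the same rate, when $\nu$ is replaced by $\omega^{it}\nu\omega^{-it}$. Inequality~\eqref{eq:max} for this state gives the stated bound. The bound equals $I$ at $t=0$. If $\tr\nu[\log\omega,\log\sigma]\ne0$, its derivative there is nonzero, so $I_-<I$. Finally, $I_-<I$ implies $h(I)>\tr\nu\log\omega=I+\tr\nu\log\sigma$, and hence $I<I_+$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

We use the Gaussian moment identity $\E\,\pj gX\pj g=X+(\tr X)\one$.

\paragraph{Part (i):} Let $Y$ be the matrix with columns $y_j$, so that $S=YY^\dagger$. Choose $r<r'<H(\rho)$. Split $\rho^\n=\rho_1+\rho_2$, where $\rho_1$ contains the eigenvalues at most $e^{-nr'}$. Then $\tr\rho_2$ is exponentially small. Correspondingly, $Y^\dagger Y=Y_1^\dagger Y_1+Y_2^\dagger Y_2$, and $\E\|Y_1^\dagger Y_1-(\tr\rho_1)\one\|_2^2=m^2\tr\rho_1^2$. Therefore
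\begin{align*}
\delta_n:=\frac1m\E\|Y^\dagger Y-\one\|_1\le\sqrt{m\,e^{-nr'}}+2\tr\rho_2
\end{align*}
is exponentially small.

Write $Y=V|Y|$, and consider the unit vectors $v=V|1\rangle$ and $w=V|Y|^{it}|1\rangle$. Since $S^{(1-it)/2}w=y_1$, we have
\begin{align*}
p_n(t)=\E\ev w{\cD_t\circ\cN^\n(\pj{y_1})}.
\end{align*}
The law of $Y$ is invariant under right multiplication by unitaries. Hence, given $S$, the vector $v$ is uniform in the code space. The average fidelity and the entanglement fidelity satisfy $F_{\rm avg}=(mF_{\rm ent}+1)/(m+1)$~\cite{HHH99}. Thus
\begin{align*}
F_n(t)=\E\ev v{\cD_t\circ\cN^\n(\pj v)}+O(1/m).
\end{align*}
For $x>0$ we have $(\sqrt x-1)^2\le|x-1|$ and $|x^{it/2}-1|^2\le(8+t^2)|x-1|$. It follows that $\E\|y_1-v\|^2\le\delta_n$ and $\E\|w-v\|^2\le(8+t^2)\delta_n$. The Cauchy--Schwarz inequality proves (i).

\paragraph{Part (ii):} We suppress tensor powers. Let $J=\langle g_1|\ox\one_B$, $Z=J\omega^{1/2}$ and $\hat\nu=\omega^{-1/2}\nu\omega^{-1/2}$. Then $M_1=ZZ^\dagger$, $N_1=Z\hat\nu Z^\dagger$ and $\|\hat\nu\|\le\lambda^{-n}$. For $y>0$ put
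\begin{align*}
W=\gamma\omega_B+y\one,\qquad X=Z^\dagger W^{-1}Z,\qquad\bar X=\E X=\omega^{1/2}W^{-1}\omega^{1/2},
\end{align*}
where operators on $B$ are extended by $\one_R$. With $\psi(x)=x/(1+x)$,
\begin{align*}
\tr N_1(M_1+W)^{-1}=\tr\hat\nu\psi(X),\qquad\tr\nu(\omega+W)^{-1}=\tr\hat\nu\psi(\bar X).
\end{align*}
By the resolvent representation of the logarithm, the difference in (ii) is $\int_0^\infty d(y)\,\dd y$, where $d(y)=\tr\hat\nu\big(\psi(\bar X)-\E\psi(X)\big)$.

Let $G=(\one+\bar X)^{-1}$ and $X_0=X-\bar X$. The resolvent identity and the Gaussian moment identity give
\begin{align*}
0\le\psi(\bar X)-\E\psi(X)&=G\,\E\big[X_0(\one+X)^{-1}X_0\big]G\le G\,\E[X_0^2]\,G,\\
\E X_0^2&=\omega^{1/2}W^{-1}\omega_BW^{-1}\omega^{1/2}.
\end{align*}
In particular $d(y)\ge0$. For $\gamma\ge1$ we have $\E X_0^2\le\bar X/\gamma$ and $\tr\E X_0^2\le y^{-2}$. Since $G\bar XG\le\psi(\bar X)$, we obtain
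\begin{align*}
d(y)\le\min\Big\{\frac1{\gamma(\lambda^n+y)},\ \frac1{\lambda^ny^2}\Big\}.
\end{align*}
Integrating the first bound up to $y=\gamma\lambda^{-n}$ and the second beyond it proves (ii).

\paragraph{Part (iii):} Choose $\max\{0,r_0\}<r'<r$. Let $\hat\omega$ be the part of $\tilde\omega^\n$ with eigenvalues at most $e^{nr'}$, and put $X_j=(\langle g_j|\ox\one)\hat\omega(|g_j\rangle\ox\one)$. Then
\begin{align*}
0\le X_j\le(\omega_B^\n)^{-1/2}M_j(\omega_B^\n)^{-1/2}.
\end{align*}
Since $\tr_R\tilde\omega=\one$, we have $\|\tr_R\tilde\omega^{1+s}\|=1+sr_0+O(s^2)$. Thus, for small $s>0$, the quantity $\delta_1=e^{-nsr'}\|\tr_R\tilde\omega^{1+s}\|^n$ is exponentially small. Moreover,
\begin{align*}
\E X_j=\tr_R\hat\omega\ge(1-\delta_1)\one,\qquad
\E X_j^2=(\tr_R\hat\omega)^2+\tr_R\hat\omega^2\le2e^{nr'}\one .
\end{align*}
Put $\delta_2=e^{-n(r-r')/4}$ and $\theta=\delta_2e^{-nr'}/2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\|\E e^{-\theta X_j}\|\le e^{-\theta(1-\delta_1-\delta_2/2)}$. The Ahlswede--Winter bound~\cite{AW02} for independent identically distributed Hermitian matrices reads
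\begin{align*}
\Pr\Big[\lambda_{\min}\Big(\sum_{j=2}^mX_j\Big)\le y\Big]\le(\dim B)^n\,e^{\theta y}\,\|\E e^{-\theta X_2}\|^{m-1}.
\end{align*}
For $y=(m-1)(1-\delta_1-\delta_2)$, the right side is at most $(\dim B)^ne^{-(m-1)\theta\delta_2/2}$. Since $m\theta\delta_2=e^{n(r-r')/2+o(n)}$, this proves (iii). \qed

\end{document}
```

Typesetting correction: in the first line of Section 3.5, `\Ps i^{\rho}` should read `\Psi^{\rho}`.
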